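# A Short Convergence Proof for Accelerated and Inexact Soft-Impute

Claude

*Autonomous unpublished manuscript*

**Abstract**—AIS-Impute, due to Yao and Kwok, is an accelerated proximal algorithm for matrix completion in which singular value thresholding is approximated by the power method. Its $O(1/T^2)$ rate was derived by bounding the error of each proximal subproblem and appealing to the general theory of inexact proximal algorithms. In this paper, we give a short direct proof. The approximate step satisfies one of the two optimality conditions of thresholding exactly, and the other with a slightly larger threshold. Inexactness thus acts as a small change of the regularization parameter, and the usual argument for exact steps applies. A $4\times4$ example shows that the published statement is false without a further hypothesis on the power method. Ours is weaker than the estimate on which the original proof relies. The new proof does not assume bounded objective values, and it covers continuation and finitely many restarts. With unrestricted restarts, we obtain $O(N/T^2)$, where $N$ is the number of restart-free runs, and $O(1/T^2)$ under quadratic growth.

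**Index Terms**—Matrix Completion, Tensor Completion, Proximal Algorithms, Power Method, Restart

## 1 Introduction

Ratings, social links and images often come as matrices in which most entries are unknown. A standard way to predict these entries is to fit a matrix of small nuclear norm [2]. Given $O\in\mathbb R^{m\times n}$, with $m\ge n$, observed on an index set $\Omega$, one solves

$$\min_X F(X)\equiv f(X)+\lambda\|X\|_*,\qquad f(X)=\sum_{(i,j)\in\Omega}\ell(X_{ij},O_{ij}).\tag{1}$$

Here $\lambda>0$, and the loss $\ell$ is convex in its first argument with a $\rho$-Lipschitz derivative.

Soft-Impute [4] solves (1) for the square loss by repeated singular value thresholding (SVT) [3]. Yao and Kwok [1] added momentum and approximated each SVT by the power method. Their main result [1, Theorem 3.5] is that this algorithm, AIS-Impute, converges at the rate $O(1/T^2)$. Their proof, the only one we know, goes from subspace error to iterate error, and then through a subgradient bound to the error in the proximal objective. The rate itself is imported from Schmidt, Le Roux and Bach [5].

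In this paper, we show that the proximal objective can be bypassed. The SVT $X$ of a matrix $Z$ at threshold $\tau$ is characterized by

$$\langle Z-X,X\rangle=\tau\|X\|_*,\qquad \|Z-X\|_2\le\tau .$$

The approximate SVT keeps the equality, however poor the subspace is. Only the inequality is perturbed, which has the same effect as a slight increase of $\lambda$. The argument for exact accelerated steps then finishes the proof.

The theorem cannot be proved literally as printed, because its hypotheses allow the algorithm to miss the optimum (Proposition 3.1). We prove it for every execution to which the original argument applies, and for others besides. That argument does not treat the restart step. We prove convergence for every restart pattern, but when restarts occur infinitely often, we obtain the $O(1/T^2)$ rate only under an additional condition (Section 3.4).

Proofs are collected in Appendix A. The proof of the main theorem consists of Sections A.2–A.5.

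**Notation.** The singular values of $X$ are $\sigma_1(X)\ge\sigma_2(X)\ge\cdots$, padded with zeros. We write $\|X\|_2$, $\|X\|_F$ and $\|X\|_*$ for the spectral, Frobenius and nuclear norms, $\langle X,Y\rangle=\operatorname{tr}(X^\top Y)$, and $\operatorname{span}(X)$ for the column space.

As in [1], $F$ is taken to have bounded sublevel sets, which is automatic if $\ell$ is bounded below. We fix a minimizer $X_*$ and put $\Delta(X)=F(X)-F(X_*)$. With $b=2\max\{\|X\|_*:\Delta(X)\le1\}$,

$$\|W\|_*\le b\,(1+\Delta(W))\quad\text{for all }W,\tag{2}$$

since convexity places $X_*+(W-X_*)/(1+\Delta(W))$ in the set $\{\Delta\le1\}$.

## 2 Related Work

### 2.1 Proximal Algorithms

For $Z=\sum_i\sigma_iu_iv_i^\top$ in SVD form, let $\mathrm{SVT}_\tau(Z)=\sum_i\max(\sigma_i-\tau,0)\,u_iv_i^\top$. We use three standard facts.

- $\mathrm{SVT}_\tau$ is the proximal operator of $\tau\|\cdot\|_*$ [3, Theorem 2.1]. Hence $\|\mathrm{SVT}_\tau(A)-\mathrm{SVT}_\tau(B)\|_F\le\|A-B\|_F$.
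- $\langle A,B\rangle\le\|A\|_2\|B\|_*$.
- A convex $f$ with $\rho$-Lipschitz gradient, such as the one in (1), satisfies, for all $X,Y,W$,

$$f(X)\le f(W)+\langle\nabla f(Y),X-W\rangle+\tfrac\rho2\|X-Y\|_F^2.\tag{3}$$

The potential and the comparison point used below are the classical ones for exact accelerated steps [6], [7], [8]. When an inexact step is measured by its proximal objective, the square root of the potential enters the recursion, and a Bihari-type lemma is used to remove it [5], [9]. It is known that this difficulty disappears when the residual is an $\varepsilon$-subgradient at the computed point [10], [11]. Our observation is that the step of AIS-Impute is automatically of this better kind. Acceleration on changing subspaces is also studied in [12].

Resetting the momentum when the objective increases is a heuristic of O'Donoghue and Candès [13]. We know of no general $O(1/T^2)$ guarantee for it, even with exact steps. For the related gradient test, such a bound is known in one dimension [14]; see also [15].

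### 2.2 AIS-Impute

Algorithm 1 restates [1, Algorithm 3]. The matrices $V_0,V_1$ are not specified in [1], and we treat them as inputs.

> **Algorithm 1** AIS-Impute [1].
>
> Take $X_0=X_1=0$, $c_1=1$, $\hat\lambda>\lambda$, $\nu\in(0,1)$, and $V_0,V_1$ with orthonormal columns. For $t=1,2,\dots$:
>
> 1. *(Continuation)* $\lambda_t=\lambda+(\hat\lambda-\lambda)\nu^{t-1}$ and $\tau_t=\lambda_t/\rho$.
> 2. *(Momentum)* $Y_t=X_t+\theta_t(X_t-X_{t-1})$, where $\theta_t=\frac{c_t-1}{c_t+2}$.
> 3. *(Gradient step)* $Z_t=Y_t-\nabla f(Y_t)/\rho$.
> 4. *(Warm start)* Let $R_t\in\mathbb R^{n\times k_t}$ be an orthonormal basis of $\operatorname{span}([V_t,V_{t-1}])$.
> 5. *(Power method)* By repeated QR factorization, compute $Q_t$ with orthonormal columns whose span contains that of $(Z_tZ_t^\top)^JZ_tR_t$.
> 6. *(Approximate SVT)* $X_{t+1}=Q_t\,\mathrm{SVT}_{\tau_t}(Q_t^\top Z_t)$. Let $V_{t+1}$ hold its right singular vectors with nonzero singular values.
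> 7. *(Restart)* $c_{t+1}=1$ if $F(X_{t+1})>F(X_t)$, and $c_{t+1}=c_t+1$ otherwise.

Put $P_t=Q_tQ_t^\top$. Multiplying an SVD of $Q_t^\top Z_t$ by $Q_t$ gives an SVD of $P_tZ_t$, so

$$X_{t+1}=\mathrm{SVT}_{\tau_t}(P_tZ_t).$$

This identity is used in [1], [16], and the idea of combining it with nonexpansiveness is taken from [1]. Randomized thresholding inside the unaccelerated algorithm of [3] is analyzed in [17].

## 3 Convergence of AIS-Impute

In this section, we first settle what must be assumed of the power method. We then analyze one step and deduce the rate.

### 3.1 Assumptions on the Power Method

Let $\breve k_t$ be the number of singular values of $Z_t$ above $\tau_t$. The hypotheses listed in [1, Proposition 3.4] are that (i) $k_t\ge\breve k_t$ and $J=t$, and (ii) $\{F(X_t)\}$ is bounded above. They do not suffice.

**Proposition 3.1.** *Let $O=\operatorname{Diag}(3,3,1,1)$ be fully observed, with $\ell(x,o)=\frac12(x-o)^2$, $\rho=\lambda=1$, $\hat\lambda=2$ and $J=t$. Let $V_0=(0,1,0,1)^\top/\sqrt2$ and $V_1=(0,1,1,0)^\top/\sqrt2$. Then (i) and (ii) hold, but $\Delta(X_t)\ge2$ for all $t$.*

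The original proof relies on one more estimate:

$$\|P_t-U_kU_k^\top\|_F=O(\eta^t)\quad\text{for a fixed }\eta<1,\tag{4}$$

where $U_k$ holds $k\ge\breve k_t$ leading left singular vectors of $Z_t$. Its derivation presupposes a spectral gap that is uniform in $t$. It also presupposes a warm start that misses no leading direction, which is what fails in Proposition 3.1.

We need less than (4). Write $Z_t=Z_t^++Z_t^-$, where $Z_t^+$ collects the SVD terms with singular values above $\tau_t$. The part of $Z_t^+$ lost by the projection has size

$$\xi_t=\|(I-P_t)Z_t^+\|_F .$$

Our only requirement is

$$\sum_t t^2\xi_t<\infty.\tag{5}$$

This holds in the setting of the original proof. Indeed, $(I-P_t)Z_t^+=(U_kU_k^\top-P_t)Z_t^+$, and (ii) makes $Z_t$ bounded, so (4) gives $\xi_t=O(\eta^t)$. The next proposition derives (5) directly from the gap and warm-start conditions, without (4) or (ii). Its proof is the standard one for subspace iteration [18], [19].

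**Proposition 3.2.** *Let $J=t$, $\eta\in(0,1)$ and $\kappa>0$. Suppose that, for all large $t$ with $\breve k_t\ge1$, there is a $k$ with $\breve k_t\le k\le k_t$ such that*

$$\sigma_{k+1}(Z_t)\le\eta\,\sigma_{\breve k_t}(Z_t)\qquad\text{and}\qquad\sigma_k(\bar V^\top R_t)\ge\kappa,$$

*where $\bar V$ holds $k$ leading right singular vectors of $Z_t$. Then $\xi_t\le\sqrt n\,\tau_t\,\eta^{2t}/\kappa$ for all large $t$, and (5) holds.*

### 3.2 Approximate SVT as a Change of Threshold

The key observation holds for an arbitrary subspace.

**Proposition 3.3.** *Let $P$ be an orthogonal projector, $X=\mathrm{SVT}_\tau(PZ)$ and $\xi=\|(I-P)Z^+\|_F$, where $Z^+$ is the part of $Z$ above the threshold $\tau$. Then*

$$\langle Z-X,X\rangle=\tau\|X\|_*,\qquad\|Z-X\|_2\le\tau+2\xi .$$

The power method and continuation therefore cause the same kind of error. Together they raise $\lambda$ to $\lambda_t+2\rho\xi_t$, and we record the excess as

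$$\epsilon_t=b\,(\lambda_t-\lambda+2\rho\xi_t).$$

The basic inequality for exact proximal steps then acquires a single extra term.

**Proposition 3.4.** *For all $t$ and $W$,*

$$\Delta(X_{t+1})+\tfrac\rho2\|X_{t+1}-W\|_F^2\le\Delta(W)+\tfrac\rho2\|Y_t-W\|_F^2+\epsilon_t\,(1+\Delta(W)).\tag{6}$$

### 3.3 Convergence Rate

The factor multiplying $\epsilon_t$ in (6) depends only on the comparison point $W$. For this reason, no a priori bound on the iterates is needed.

**Theorem 3.5.** *Assume (5), as holds under the hypotheses of Proposition 3.2, or under (i), (ii) and (4). Then*

$$H=\Big(1+\Delta(0)+\tfrac\rho2\|X_*\|_F^2\Big)\exp\Big(3\sum_t t^2\epsilon_t\Big)$$

*is finite, and the iterates of Algorithm 1 satisfy*

$$F(X_T)-F(X_*)\le\frac{4H}{(c_T+1)^2}\quad\text{for all }T\ge1.$$

*In particular, $F(X_T)-F(X_*)=O(1/T^2)$ if the restart is switched off or fires finitely often.*

Table 1 compares the two proofs.

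**Table 1.** Ingredients of the two proofs.

| | proof in [1] | this paper |
|---|---|---|
| exact reduction of SVT to a subspace | proved by interlacing | not needed |
| power method estimate | quoted | proved |
| subgradient and proximal objective bounds | two propositions | not needed |
| bounded objective values | assumed | a consequence |
| accelerated rate | quoted from [5] | proved |
| continuation and restart | not analyzed | in the same recursion |

### 3.4 Unrestricted Restarts

This subsection is not needed for Theorem 3.5. It deals with infinitely many restarts, in which case $c_T$ keeps returning to 1. A *run* is a maximal block of iterations in $\{1,\dots,T\}$ on which the counter takes the values $1,2,3,\dots$ in turn. The progress made in different runs adds up.

**Proposition 3.6.** *Assume (5). There is a constant $C$ such that, if the first $T$ iterations form $N$ runs,*

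$$F(X_{T+1})-F(X_*)\le\frac{C}{c_1+\dots+c_T}\le\frac{2CN}{T^2}.$$

Since $N\le T$, the objective always converges to its minimum. As sublevel sets are compact, $X_T$ approaches the solution set, and it converges to $X_*$ if the minimizer is unique. A growth condition restores the full rate.

**Corollary 3.7.** *Suppose that $\xi_t$ decays geometrically, and that $\Delta(X)\ge\gamma\|X-X_*\|_F^2$ near $X_*$ for some $\gamma>0$. Then $F(X_T)-F(X_*)=O(1/T^2)$ for every restart pattern.*

## 4 Tensor Completion

The tensor model of [1] has $D$ blocks $\mathcal X^1,\dots,\mathcal X^D$. The loss is evaluated at $\sum_d\mathcal X^d$, and the regularizer is $\sum_d\lambda_d\|\mathcal X^d_{\langle d\rangle}\|_*$, where $\langle d\rangle$ denotes the mode-$d$ unfolding. The algorithm takes a joint gradient step and applies the approximate SVT to the $d$th unfolding of the $d$th block. Each block has its own continuation sequence $\lambda_{d,t}$ and its own error $\xi_t^d$, to which Proposition 3.2 applies.

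The gradient consists of $D$ copies of one tensor, so its Lipschitz constant is $D\rho$. The square loss attains this value, which must therefore replace $\sqrt D\rho$ in [1, Proposition 4.2]. We choose the stepsize accordingly.

**Theorem 4.1.** *Suppose that the objective has bounded sublevel sets, the stepsize is $1/(D\rho)$, and $\sum_tt^2\xi_t^d<\infty$ for every $d$. Then the bounds of Theorem 3.5 and Proposition 3.6 hold for the tensor algorithm, with suitable constants $H$ and $C$.*

## 5 Conclusion

In this paper, we showed that thresholding on an approximate subspace perturbs only the threshold in the optimality conditions of SVT. The $O(1/T^2)$ rate of AIS-Impute then follows from the classical potential argument, under a hypothesis weaker than the one implicit in the original proof. Some such hypothesis is necessary. We have not determined whether the gap condition in Proposition 3.2 can be dropped when the warm-start condition is kept, or whether infinitely many restarts can spoil the rate in the absence of quadratic growth.

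## Appendix A: Proofs

### A.1 Proposition 3.1

*Proof.* Whatever the momentum, $Z_t=O$. As $1<\tau_t\le2$, we have $\breve k_t=2$. We show by induction that $V_t$ is a single column parallel to $(0,1,p_t)$, where $p_t\in\mathbb R^2$ satisfies, for $t\ge1$,

$$\|p_t\|\le1,\qquad p_t,\,p_{t-1}\text{ are linearly independent},\qquad\langle p_t,p_t-p_{t-1}\rangle\ne0.$$

This holds for $t=1$, with $p_0=(0,1)$ and $p_1=(1,0)$.

Assume it for $t$, and let $q$ be the point nearest the origin on the line through $p_{t-1}$ and $p_t$. The line misses the origin and $q\ne p_t$, so $q$ and $p_t$ are linearly independent. Moreover, $\|q\|\le1$ and $\langle q,p_t\rangle=\|q\|^2$.

The vectors $(0,1,q)$ and $y=(0,0,p_t-p_{t-1})$ form a basis of $\operatorname{span}(R_t)$, so $k_t=2$. Hence $x=(0,3^{2t+1},q)$ and $y$ form a basis of $\operatorname{span}(Q_t)$. Since $x\perp y$ and $Ox\perp Oy=y$, the matrix

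$$P_tO=\frac{x(Ox)^\top}{\|x\|^2}+\frac{yy^\top}{\|y\|^2}$$

has nonzero singular values $\|Ox\|/\|x\|\ge\sqrt5$ and $1$. Only the first exceeds $\tau_t$. Thus $V_{t+1}$ is parallel to $Ox$, and $p_{t+1}=\omega q$ with $\omega=9^{-t-1}$. Finally, $\langle p_{t+1},p_{t+1}-p_t\rangle=(\omega^2-\omega)\|q\|^2\ne0$, which completes the induction.

So (i) holds, and (ii) holds because $\|X_t\|_2\le3$. Every $X_t$ has a zero first column, whereas $X_*=\operatorname{Diag}(2,2,0,0)$. As $F$ is 1-strongly convex, $\Delta(X_t)\ge\frac12\|X_t-X_*\|_F^2\ge2$. ∎

### A.2 Proposition 3.2

*Proof.* If $\breve k_t=0$, then $\xi_t=0$. Otherwise, let $(\sigma_i,u_i,v_i)$ be the singular triplets of $Z_t$, and fix $i\le\breve k_t$. Since $\sigma_k(\bar V^\top R_t)\ge\kappa$, there is an $x$ with $\|x\|\le1/\kappa$ such that $\bar V^\top R_tx$ is the $i$th unit vector. Then $R_tx=v_i+w$, with $\bar V^\top w=0$ and $\|w\|\le1/\kappa$. The projector $I-P_t$ annihilates

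$$(Z_tZ_t^\top)^tZ_tR_tx=\sigma_i^{2t+1}u_i+(Z_tZ_t^\top)^tZ_tw,$$

and the last term has norm at most $\sigma_{k+1}^{2t+1}/\kappa$. As $\sigma_{k+1}\le\tau_t$ and $\sigma_{k+1}\le\eta\sigma_i$,

$$\sigma_i\|(I-P_t)u_i\|\le\tau_t\,\eta^{2t}/\kappa .$$

The squares of the left-hand sides sum to $\xi_t^2$, and there are at most $n$ of them. ∎

### A.3 Proposition 3.3

*Proof.* Since $PX=X$, we have $\langle Z-X,X\rangle=\langle PZ-X,X\rangle$. By the SVD of $PZ$, this equals $\tau\|X\|_*$.

For the inequality, let $Z^-=Z-Z^+$, let $\Pi$ be the orthogonal projector onto $\operatorname{span}(Z^+)$, and put

$$\tilde Z=Z^++(I-\Pi)PZ^- .$$

Like $Z^-$, the second summand has spectral norm at most $\tau$, and its column and row spaces are orthogonal to those of $Z^+$. Hence $\mathrm{SVT}_\tau(\tilde Z)=\mathrm{SVT}_\tau(Z)$. Because $\Pi Z^-=0$,

$$\tilde Z-PZ=(I-P)Z^++\Pi(I-P)Z^- .$$

The first term has Frobenius norm $\xi$. The second has Frobenius norm at most $\tau\|(I-P)\Pi\|_F\le\xi$, since all nonzero singular values of $Z^+$ exceed $\tau$. Nonexpansiveness gives $\|\mathrm{SVT}_\tau(Z)-X\|_F\le2\xi$. Together with $\|Z-\mathrm{SVT}_\tau(Z)\|_2\le\tau$, this proves the claim. ∎

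### A.4 Proposition 3.4

*Proof.* Write $X,Y,Z$ for $X_{t+1},Y_t,Z_t$. Substituting $\nabla f(Y)=\rho(Y-X)-\rho(Z-X)$ into (3) and completing the square,

$$f(X)+\tfrac\rho2\|X-W\|_F^2\le f(W)+\tfrac\rho2\|Y-W\|_F^2+\rho\langle Z-X,W-X\rangle .$$

By Proposition 3.3, and then by $\lambda_t\ge\lambda$ and (2),

$$\begin{aligned}\rho\langle Z-X,W-X\rangle&\le(\lambda_t+2\rho\xi_t)\|W\|_*-\lambda_t\|X\|_*\\&\le\lambda\|W\|_*-\lambda\|X\|_*+\epsilon_t(1+\Delta(W)).\end{aligned}$$

Combining the two displays gives (6). ∎

### A.5 Theorem 3.5

*Proof.* The constant $H$ is finite by (5) and the geometric decay of $\lambda_t-\lambda$. Define

$$\Phi_t(a)=a^2\Delta(X_t)+\tfrac\rho2\|X_t+(a-1)(X_t-X_{t-1})-X_*\|_F^2,$$

$$H_t=1+\max\big\{\Phi_t(a):1\le a\le\tfrac{c_t+1}2\big\}.$$

Let $1\le a\le\frac{c_t+2}2$ and $a'=1+a\theta_t$. Since $\theta_t=1-\frac3{c_t+2}\ge0$,

$$\max\big(1,a-\tfrac12\big)\le a'\le\tfrac{c_t+1}2 .$$

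Take $W=(1-\frac1a)X_t+\frac1aX_*$. Then

$$\begin{aligned}a(X_{t+1}-W)&=X_{t+1}+(a-1)(X_{t+1}-X_t)-X_*,\\ a(Y_t-W)&=X_t+(a'-1)(X_t-X_{t-1})-X_* .\end{aligned}$$

By convexity, $a^2\Delta(W)\le a(a-1)\Delta(X_t)\le a'^2\Delta(X_t)$, and $1+\Delta(W)\le1+\Delta(X_t)\le H_t$. Also $a^2\le3t^2$, because $c_t\le t$. Multiplying (6) by $a^2$ therefore gives

$$\Phi_{t+1}(a)\le\Phi_t(a')+3t^2\epsilon_tH_t.\tag{7}$$

With or without a restart, $c_{t+1}\le c_t+1$, so (7) covers every $a$ in the definition of $H_{t+1}$. Hence

$$H_{t+1}\le(1+3t^2\epsilon_t)H_t .$$

As $H_1=1+\Delta(0)+\frac\rho2\|X_*\|_F^2$, we obtain $H_T\le H$ for all $T$. Taking $a=\frac{c_T+1}2$ in $H_T$ proves the bound. With finitely many restarts, $T-c_T$ is bounded, and the rate is $O(1/T^2)$. ∎

### A.6 Proposition 3.6

The proof uses the energy $K_t$ of [20]. It sharpens the known fact that an exact run does not increase the distance to a minimizer (see [21]).

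*Proof.* Put $\delta_t=3H\epsilon_t$, $E=\sum_tt^2\delta_t<\infty$, and

$$G_t=\Phi_t(1),\qquad K_t=\Delta(X_t)+\tfrac\rho2\|X_t-X_{t-1}\|_F^2 .$$

Taking $W=X_t$ in (6) gives

$$K_{t+1}\le K_t+\delta_t.\tag{8}$$

Consider a run $t=s+c$, with $c=c_t=1,\dots,L$, and let $\Gamma=G_{s+1}+\sum_{\rm run}t^2\delta_t$. For $a=\frac{c+2}2$ we have $a'=\frac{c+1}2$, so chaining (7) from the start of the run gives $\Phi_{t+1}(a)\le\Gamma$. Apply the identity

$$\|aA-(a-1)B\|_F^2=a\|A\|_F^2-(a-1)\|B\|_F^2+a(a-1)\|A-B\|_F^2$$

to $A=X_{t+1}-X_*$ and $B=X_t-X_*$. It shows that

$$aG_{t+1}-(a-1)G_t+a(a-1)K_{t+1}\le\Phi_{t+1}(a)\le\Gamma .$$

Multiplying by $2(c+1)$ and rearranging,

$$\tfrac12c(c+1)(c+2)K_{t+1}\le(c+1)(c+2)(\Gamma-G_{t+1})-c(c+1)(\Gamma-G_t).$$

The right-hand side telescopes, and $\Gamma\ge G_{s+1}$. With $w_t=\frac{c(c+1)(c+2)}{2(L+1)(L+2)}$, we obtain

$$\sum_{\rm run}w_tK_{t+1}\le G_{s+1}-G_{s+L+1}+\sum_{\rm run}t^2\delta_t.\tag{9}$$

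The weights satisfy $w_t\le t$ and $\sum_{\rm run}w_t=L(L+3)/8\ge\frac14\sum_{\rm run}c_t$.

Summing (9) over the runs gives $\sum_{t\le T}w_tK_{t+1}\le G_1+E$. By (8), $K_{T+1}\le K_{t+1}+\sum_{t<i\le T}\delta_i$, and $\sum_tw_t\sum_{i>t}\delta_i\le E$. Hence

$$\tfrac14(c_1+\dots+c_T)\,K_{T+1}\le G_1+2E .$$

This is the first inequality, with $C=4(G_1+2E)$. For the second, runs of lengths $L_1,\dots,L_N$ give $\sum_tc_t\ge\frac12\sum_jL_j^2\ge T^2/(2N)$. ∎

### A.7 Corollary 3.7

*Proof.* The iterates are bounded, since $\Delta(X_t)\le H$. By convexity, the growth condition extends to any bounded set with a smaller constant. Thus $K_t\ge8\beta G_t$ for some $\beta>0$ and all $t$. On a run $s+1,\dots,s+L$, inequalities (8) and (9) then give

$$(1+\beta L^2)\,G_{s+L+1}\le G_{s+1}+2\sum_{\rm run}t^2\delta_t .$$

If $s<3/\beta$, this bounds $(s+L)^2G_{s+L+1}$ by the constant $(1+3/\beta)^2(H+2E)/\beta$. If $s\ge3/\beta$, then $(1+L/s)^2\le1+3L^2/s\le1+\beta L^2$, and so

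$$(s+L)^2G_{s+L+1}\le s^2G_{s+1}+2\sum_{\rm run}t^4\delta_t .$$

As $\delta_t$ decays geometrically, $\sum_tt^4\delta_t<\infty$. Chaining over the runs shows that $T^2G_{T+1}$ is bounded, and $\Delta(X_{T+1})\le G_{T+1}$. ∎

### A.8 Theorem 4.1

*Proof.* Work in the product of the $D$ blocks. There, (3) holds with $D\rho$ in place of $\rho$, and (2) holds for the norm $\sum_d\|\mathcal W^d_{\langle d\rangle}\|_*$. In Section A.4, apply Proposition 3.3 to the $d$th unfolding of the $d$th block, and sum over $d$. This gives (6) with $D\rho$ in place of $\rho$ and

$$\epsilon_t=b\max_d\big(\lambda_{d,t}-\lambda_d+2D\rho\,\xi_t^d\big),$$

for which $\sum_tt^2\epsilon_t<\infty$. Sections A.5 and A.6 use only (6), this summability, convexity and the momentum rule, so they apply unchanged. ∎
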